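\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}

\title{A Short Convergence Proof for Momentum-Based\\ Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Huang, Gao, Pei and Huang (2020): their adaptive policy gradient method IS-MBPG, which samples one trajectory per iteration, converges at the rate $\tilde O(T^{-1/2}+\sigma^{1/3}T^{-1/3})$. We keep the algorithm, its parameters and the assumptions, and we obtain smaller constants. The proof sums one inequality and then removes the random learning rate by solving a cubic inequality on each sample path. It needs no R\'enyi divergence and no policy Hessian. The same argument covers the non-adaptive method IS-MBPG*. With one more lemma it covers the Hessian-aided method HA-MBPG, for which the assumption on importance weights turns out to be unnecessary.
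\end{abstract}

\section{Introduction}
Reinforcement learning (RL) seeks a policy that collects a large expected reward in a Markov decision process. Policy gradient methods \citep{williams,sutton} do this by stochastic gradient ascent on a nonconcave performance function $J(\theta)$. Their gradient estimates are noisy, and the basic guarantee asks for $O(\epsilon^{-4})$ trajectories to reach $\E\|\nabla J(\theta)\|\le\epsilon$.

Variance reduction lowers this cost. \citet{papini} brought it to policy gradients, with importance weights to correct for the changing distribution of trajectories, and \citet{xu19} sharpened their analysis. \citet{shen} and \citet{xu20} then reached $O(\epsilon^{-3})$ with large batches. \citet{huang} removed the batches by means of the recursive momentum of STORM and Hybrid-SGD \citep{storm,trandinh}. Their main theorem concerns IS-MBPG, whose learning rate is computed from the observed gradients and adapts to the unknown noise level $\sigma$.

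The proof of that theorem has many parts. It quotes smoothness and importance weight estimates from earlier papers, and then follows the analysis of \citet{storm}, which is the simplest we know for this learning rate. Later analyses of STORM, such as those of \citet{levy} and \citet{jiang24}, treat different learning rates. Recently, \citet{jiang26} gave a short proof for a constant, deterministic learning rate. There neither importance weights nor adaptation to $\sigma$ arise.

In this paper we prove the adaptive theorem from the definitions. We retain two standard facts, the ascent inequality for a smooth function and the bias--variance recursion for the momentum error. Table~\ref{tab} shows what becomes of the other parts.

\begin{table}[t]
\centering\small
\caption{The parts of the convergence proof for IS-MBPG.}
\label{tab}
\begin{tabular}{p{0.2\textwidth}|p{0.39\textwidth}|p{0.31\textwidth}}
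\toprule
\textbf{Task} & \textbf{\citet{huang}} & \textbf{This paper}\\ \hline
Importance weights & Quoted lemma, which rests on a second-order expansion of a R\'enyi divergence & One integration along a segment\\ \hline
Smoothness of $J$ & Quoted bounds on the policy Hessian & By-product of that integration\\ \hline
Varying learning rate & Chain of six estimates for $\eta_t^{-1}-\eta_{t-1}^{-1}$ & One-line bound on a ratio\\ \hline
Momentum error & $\|u_t\|^2$ is split, and the pieces are balanced by a tuned Lyapunov weight & $\|u_t\|^2$ is absorbed as it stands\\ \hline
Random learning rate & Decoupling, then a self-bounding inequality in expectation, then two cases & One pathwise cubic inequality, then Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Contributions}
\begin{itemize}
\item[1)] We prove the main theorem of \citet{huang} with smaller constants (Theorem~\ref{th:1}). The whole proof consists of the opening of Appendix~\ref{app} and Appendix~\ref{app:1}. It quotes no lemma from the literature.
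\item[2)] We derive their two companion theorems from the same one-step inequality. For HA-MBPG we repair a gap in the original argument and drop the assumption on importance weights.
\item[3)] We show that the sample complexity of all three methods is $O(\epsilon^{-3})$ with no hidden logarithm.
\end{itemize}

Several of the ideas are not ours. Using the $\|u_t\|^2$ term of the ascent inequality to absorb the variance is standard for recursive estimators \citep{page}, and \citet{jiang26} do so for STORM. The telescoping weight $1/\eta_{t-1}$, the logarithmic sum, and the idea of bounding the gradients in terms of themselves come from \citet{storm}; we carry out the last of these before taking expectations. The summation that removes the logarithm follows \citet{levy}. For HA-MBPG we truncate the squared error in the manner of \citet{huber}, and we use the fact that short steps have bounded importance weights, as do \citet{zhang}. Those authors, as well as \citet{fatkhullin} and \citet{paczolay}, avoid the assumption on importance weights by designing other algorithms.

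\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\V[X]=\E\|X-\E X\|^2$. The symbols $\E_t$ and $\V_t$ denote expectation and variance conditional on everything sampled in iterations $1,\dots,t$.

\section{Background}
This section fixes the model and the gradient estimator.

\subsection{Reinforcement Learning}
Consider a Markov decision process with initial distribution $\rho_0$, transition kernel $\mathcal P$, rewards $|\mathcal R(s,a)|\le R$, discount factor $\gamma\in(0,1)$ and horizon $H$. Under a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, a trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ has density
\[
p(\tau|\theta)=\rho_0(s_0)\prod_{h=0}^{H-1}\pi_\theta(a_h|s_h)\prod_{h=0}^{H-2}\mathcal P(s_{h+1}|s_h,a_h).
\]
The performance function is $J(\theta)=\E_{\tau\sim p(\cdot|\theta)}\sum_{h=0}^{H-1}\gamma^h\mathcal R(s_h,a_h)$, and $J^*=\sup_\theta J(\theta)$.

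\subsection{Policy Gradient}
The PGT estimator of $\nabla J(\theta)$ \citep{sutton} is
\[
g(\tau|\theta)=\sum_{h=0}^{H-1}r_h\nabla\log\pi_\theta(a_h|s_h),\qquad r_h=\sum_{j=h}^{H-1}\gamma^j\mathcal R(s_j,a_j).
\]
The importance weight $w(\tau|\theta',\theta)=p(\tau|\theta')/p(\tau|\theta)$ turns an expectation under $\theta$ into one under $\theta'$. In particular, it has mean $1$ under $\theta$.

\section{Momentum-Based Policy Gradients}
The three methods of \citet{huang} are instances of Algorithm~\ref{alg}. They differ in the fresh gradient $\hat g_t$, the correction $\Delta_t$ and the accumulator $S_t$. Throughout, $G_t=\|g(\tau_t|\theta_t)\|$, $S_0=m$ and $\eta_0=k/m^{1/3}$.

\begin{algorithm}[ht]
\caption{Common form of IS-MBPG, HA-MBPG and IS-MBPG*}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $k$, $m$, $c$ and $\theta_1$.
\FOR{$t=1,\dots,T$}
\STATE If $t=1$, draw $\tau_1\sim p(\cdot|\theta_1)$ and set $u_1=g(\tau_1|\theta_1)$.
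\STATE If $t>1$, draw $\tau_t$ and set $u_t=\beta_t\hat g_t+(1-\beta_t)(u_{t-1}+\Delta_t)$.
\STATE Set $\eta_t=k/S_t^{1/3}$, \ $\theta_{t+1}=\theta_t+\eta_tu_t$ \ and \ $\beta_{t+1}=c\eta_t^2$.
\ENDFOR
\STATE \textbf{Output:} $\theta_\zeta$, where $\zeta$ is an independent uniform index in $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Importance-Sampling Momentum-Based Policy Gradient}
IS-MBPG draws $\tau_t\sim p(\cdot|\theta_t)$ and uses
\[
\hat g_t=g(\tau_t|\theta_t),\qquad
\Delta_t=g(\tau_t|\theta_t)-w(\tau_t|\theta_{t-1},\theta_t)\,g(\tau_t|\theta_{t-1}),\qquad
S_t=m+\sum_{i=1}^tG_i^2.
\]

\subsection{Hessian-Aided Momentum-Based Policy Gradient}
HA-MBPG draws $\bar\theta_t$ uniformly from the segment $[\theta_{t-1},\theta_t]$, and then $\tau_t\sim p(\cdot|\bar\theta_t)$. It uses
\[
\hat g_t=w(\tau_t|\theta_t,\bar\theta_t)\,g(\tau_t|\theta_t),\qquad
\Delta_t=\hat\nabla^2(\bar\theta_t,\tau_t)(\theta_t-\theta_{t-1}),\qquad
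S_t=m+\sum_{i=1}^tG_i^2,
\]
where $\hat\nabla^2(\theta,\tau)=g(\tau|\theta)\nabla\log p(\tau|\theta)^\top+\nabla g(\tau|\theta)$ is the Hessian estimator of \citet{shen}.

\subsection{Non-Adaptive IS-MBPG*}
IS-MBPG* is IS-MBPG with the deterministic accumulator $S_t=m+t$.

\section{Convergence Analysis}
We state the results here and prove them in Appendix~\ref{app}. The assumptions are those of \citet{huang}.

\begin{assumption}\label{as:1}
For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le M_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.
\end{assumption}
\begin{assumption}\label{as:2}
For all $\theta$, we have $\V[g(\tau|\theta)]\le\sigma^2$ when $\tau\sim p(\cdot|\theta)$.
\end{assumption}
\begin{assumption}\label{as:3}
For all $\theta,\theta'$, we have $\V[w(\tau|\theta',\theta)]\le W$ when $\tau\sim p(\cdot|\theta)$.
\end{assumption}

The constants are also theirs:
\begin{gather*}
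G=\frac{M_gR}{(1-\gamma)^2},\qquad \hat L=\frac{M_hR}{(1-\gamma)^2},\qquad L^2=\hat L^2+(HM_gG)^2,\\
C_w^2=H(2HM_g^2+M_h)(W+1),\qquad B^2=L^2+2G^2C_w^2.
\end{gather*}
We record the standard properties of the estimator.

\begin{proposition}\label{pr}
Under Assumption~\ref{as:1}:
\begin{itemize}
\item[1)] $\|g(\tau|\theta)\|\le G$ and $\|\nabla g(\tau|\theta)\|\le\hat L$;
\item[2)] $\|\nabla\log p(\tau|\theta)\|\le HM_g$, and hence $w(\tau|\theta',\theta)\le\exp(HM_g\|\theta'-\theta\|)$;
\item[3)] $\E_{\tau\sim p(\cdot|\theta)}\,g(\tau|\theta)=\nabla J(\theta)$, and hence $\|\nabla J(\theta)\|\le G$.
\end{itemize}
\end{proposition}
The proof of Theorem~\ref{th:1} uses the form of $g$ only through this proposition, so it allows any baseline for which the proposition holds. Our bounds are expressed through
\[
K=\frac1k\Big(2\big(J^*-J(\theta_1)\big)+\frac{\sigma^2}{c\eta_0}+4ck^3\ln(T+1)\Big),\qquad
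F_T(y)=\frac{\sqrt y\,m^{1/6}+y^{3/4}}{\sqrt T}+\frac{\sqrt y\,\sigma^{1/3}}{T^{1/3}}.
\]

\subsection{Convergence Analysis of IS-MBPG Algorithm}
The main theorem is proved in Appendix~\ref{app:1}.

\begin{theorem}\label{th:1}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Run IS-MBPG with any $k>0$, with $c=\frac{G^2}{3k^3L}+104B^2$ and with $m=\max\{2G^2,(2Lk)^3,(\frac{ck}{2L})^3\}$. Then
\[
\E\|\nabla J(\theta_\zeta)\|\le F_T(K)\le\frac{\sqrt{2\Omega}\,m^{1/6}+2\Omega^{3/4}}{\sqrt T}+\frac{2\sqrt\Omega\,\sigma^{1/3}}{T^{1/3}},
\]
where $\Omega=\frac1k\big(16(J^*-J(\theta_1))+\frac{m^{1/3}}{8B^2k}\sigma^2+\frac{c^2k^3}{4B^2}\ln(T+2)\big)$.
\end{theorem}

\begin{remark}
The outer inequality is Theorem~1 of \citet{huang}, who take $k=O(G^{2/3}/L)$. The middle bound is smaller, since $K\le\Omega/6$. Either bound gives the sample complexity $O(\epsilon^{-3})$ up to a logarithmic factor, which Appendix~\ref{app:4} removes.
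\end{remark}

\subsection{Convergence Analysis of HA-MBPG Algorithm}
The next result is proved in Appendix~\ref{app:2}. It does not use Assumption~\ref{as:3}.

\begin{theorem}\label{th:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Run HA-MBPG with any $k>0$, with $c=\frac{G^2}{3k^3L}+52L^2$ and with $m=\max\{2G^2,(2Lk)^3,(\frac{ck}{2L})^3\}$. Then
\[
\E\|\nabla J(\theta_\zeta)\|\le F_T(6K)\le\frac{\sqrt{2\Lambda}\,m^{1/6}+2\Lambda^{3/4}}{\sqrt T}+\frac{2\sqrt\Lambda\,\sigma^{1/3}}{T^{1/3}},
\]
where $\Lambda=\frac1k\big(16(J^*-J(\theta_1))+\frac{m^{1/3}}{4L^2k}\sigma^2+\frac{c^2k^3}{2L^2}\ln(T+2)\big)$.
\end{theorem}

\begin{remark}
Theorem~2 of \citet{huang} has an extra factor $W+1$ in the last term of $\Lambda$, so it follows. The original proof bounds $\E[(w-1)^2\|g\|^2]$ by $\E(w-1)^2\,\E\|g\|^2$, although both factors depend on the same trajectory. It also applies Assumption~\ref{as:2} to $g(\tau_t|\theta_t)$, although $\tau_t$ is drawn at $\bar\theta_t$. The additional work in Appendix~\ref{app:2} replaces these two steps.
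\end{remark}

\subsection{Convergence Analysis of IS-MBPG* Algorithm}
The last result is proved in Appendix~\ref{app:3}.

\begin{theorem}\label{th:3}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Run IS-MBPG* with any $k>0$, with $c=\frac1{3k^3L}+104B^2$ and with $m=\max\{2,(2Lk)^3,(\frac{ck}{2L})^3\}$. Then
\[
\E\|\nabla J(\theta_\zeta)\|\le\sqrt{\Gamma/8}\,\Big(\frac{m^{1/6}}{\sqrt T}+\frac1{T^{1/3}}\Big),
\]
where $\Gamma=\frac1k\big(16(J^*-J(\theta_1))+\frac{m^{1/3}}{8B^2k}\sigma^2+\frac{c^2k^3\sigma^2}{4B^2}\ln(T+2)\big)$.
\end{theorem}

\begin{remark}
This is Theorem~3 of \citet{huang} with $\Gamma/8$ in place of $\Gamma$.
\end{remark}

\section{Conclusion}
The convergence theorem for IS-MBPG follows from a first-order bound on the importance weights, one telescoping inequality and one cubic inequality. The same one-step inequality gives the theorems for HA-MBPG and IS-MBPG*, and the sample complexity $O(\epsilon^{-3})$ for all three methods.

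\appendix
\section{Supplementary Materials}\label{app}
We first prove Proposition~\ref{pr} and two lemmas shared by the three methods.

\begin{proof}[Proof of Proposition~\ref{pr}]
Part 1) follows from $\sum_h|r_h|\le R/(1-\gamma)^2$, and part 2) from $\nabla\log p(\tau|\theta)=\sum_h\nabla\log\pi_\theta(a_h|s_h)$. Likelihood ratios are thus locally bounded, so we may differentiate under the integral:
\[
\nabla\,\E\,\mathcal R(s_j,a_j)=\E\Big[\mathcal R(s_j,a_j)\sum_{h\le j}\nabla\log\pi_\theta(a_h|s_h)\Big].
\]
Multiplying by $\gamma^j$ and summing over $j$ gives part 3).
\end{proof}

For the analysis, let the algorithm run one extra iteration, and write
\[
J_t=J(\theta_t),\qquad \nabla_t=\nabla J(\theta_t),\qquad e_t=u_t-\nabla_t,\qquad q_t=\frac{S_{t-1}}{S_t}=\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^3\le1.
\]
The quantities $u_t$, $S_t$, $\theta_{t+1}$ and $\beta_{t+1}$ are fixed under $\E_t$. By Proposition~\ref{pr} and induction, each $u_t$ is a bounded random vector, so all expectations below are finite.

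\begin{lemma}\label{lem:step}
With the parameters of any of the three theorems, for all $t\ge1$,
\[
L\eta_t\le\tfrac1{26},\qquad \beta_{t+1}\le\tfrac1{13},\qquad q_t\ge1-\tfrac18\beta_{t+1}.
\]
\end{lemma}
\begin{proof}
From $m\ge(\frac{ck}{2L})^3$ we get $\eta_t\le2L/c$. Together with $c\ge52L^2$, this gives the first two claims. The choice of $c$ also gives $S_t-S_{t-1}\le3k^3Lc$, so $1-q_t\le3k^3Lc/S_t=3L\eta_t\beta_{t+1}\le\frac18\beta_{t+1}$.
\end{proof}

\begin{lemma}\label{lem:one}
With the same parameters, suppose that for some $\ell>0$ with $\ell^2\le c/26$, the gradient $\nabla J$ is $\ell$-Lipschitz and
\[
\E_t\hat g_{t+1}=\nabla_{t+1},\qquad \E_t\Delta_{t+1}=\nabla_{t+1}-\nabla_t,\qquad \E_t\|\Delta_{t+1}\|^2\le\ell^2\eta_t^2\|u_t\|^2.
\]
Then
\begin{equation}\label{eq:one}
\|\nabla_t\|^2+\tfrac12\|u_t\|^2\le\frac{2(J_{t+1}-J_t)}{\eta_t}+\frac{q_t\|e_t\|^2-\E_t\|e_{t+1}\|^2}{\beta_{t+1}}+2\beta_{t+1}\V_t[\hat g_{t+1}].
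\end{equation}
\end{lemma}
\begin{proof}
Put $\beta=\beta_{t+1}$. Then $\ell^2\eta_t^2\le\beta/26$, and in particular $\ell\eta_t\le\frac14$. Smoothness and the identity $2\langle\nabla_t,u_t\rangle=\|\nabla_t\|^2+\|u_t\|^2-\|e_t\|^2$ give
\[
\|\nabla_t\|^2+\tfrac34\|u_t\|^2\le\frac{2(J_{t+1}-J_t)}{\eta_t}+\|e_t\|^2.
\]
Next, $\E_te_{t+1}=(1-\beta)e_t$, and $(1-\beta)^2\le q_t-\beta$ by Lemma~\ref{lem:step}. Hence
\begin{align*}
\E_t\|e_{t+1}\|^2&=(1-\beta)^2\|e_t\|^2+\V_t\big[\beta\hat g_{t+1}+(1-\beta)\Delta_{t+1}\big]\\
&\le(q_t-\beta)\|e_t\|^2+2\beta^2\V_t[\hat g_{t+1}]+\tfrac\beta4\|u_t\|^2.
\end{align*}
Divide this by $\beta$ and add it to the previous inequality.
\end{proof}

\subsection{Convergence Analysis of IS-MBPG Algorithm}\label{app:1}

\begin{lemma}\label{lem:is}
Under Assumptions~\ref{as:1} and~\ref{as:3}, IS-MBPG and IS-MBPG* satisfy the hypotheses of Lemma~\ref{lem:one} with $\ell=\sqrt2B$.
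\end{lemma}
\begin{proof}
Fix $\theta,v\in\mathbb R^d$, draw $\tau\sim p(\cdot|\theta)$, and put $w_\alpha=w(\tau|\theta+\alpha v,\theta)$. Then $w_0=1$ and $|\partial_\alpha w_\alpha|\le HM_g\|v\|\,w_\alpha$, while $\E w_\alpha^2\le W+1$. Therefore
\[
\E(w_1-1)^2\le\int_0^1\E(\partial_\alpha w_\alpha)^2\,d\alpha\le H^2M_g^2(W+1)\|v\|^2\le C_w^2\|v\|^2.
\]
The vector $\Delta=g(\tau|\theta)-w_1g(\tau|\theta+v)$ has norm at most $\hat L\|v\|+G|w_1-1|$, so $\E\|\Delta\|^2\le2B^2\|v\|^2$. Its mean is $\nabla J(\theta)-\nabla J(\theta+v)$, so $\nabla J$ is $\sqrt2B$-Lipschitz. Finally, take $\theta=\theta_{t+1}$ and $v=-\eta_tu_t$, and note that $2B^2\le c/26$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
\emph{Step 1: summation.} Multiply \eqref{eq:one} by $\eta_t$, take expectations and sum. The error terms telescope, because $\eta_t/\beta_{t+1}=1/(c\eta_t)$ and $q_t/\eta_t\le1/\eta_{t-1}$. Since $\E\|e_1\|^2\le\sigma^2$, we obtain
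\begin{equation}\label{eq:sum}
\E\sum_{t=1}^T\eta_t\|\nabla_t\|^2\le2(J^*-J_1)+\frac{\sigma^2}{c\eta_0}+2ck^3\,\E\sum_{t=1}^T\frac{\V_t[\hat g_{t+1}]}{S_t}.
\end{equation}
Here $\V_t[\hat g_{t+1}]\le\E_tG_{t+1}^2$. As $G^2\le m$ and $x\le2\ln(1+x)$ on $[0,1]$,
\begin{equation}\label{eq:log}
\sum_{t=1}^T\frac{G_{t+1}^2}{S_t}\le2\sum_{t=1}^T\ln\frac{S_{t+1}}{S_t}\le2\ln(T+1).
\end{equation}
So the right side of \eqref{eq:sum} is at most $kK$.

\emph{Step 2: the random learning rate.} Put $\xi_t=g(\tau_t|\theta_t)-\nabla_t$ and
\[
Z=\Big(\sum_{t=1}^T\|\nabla_t\|^2\Big)^{1/2},\qquad Y=\frac{Z^2}{S_T^{1/3}},\qquad N=m+\sum_{t=1}^T\|\xi_t\|^2.
\]
Step 1 with $\eta_t\ge\eta_T$, Assumption~\ref{as:2}, and Minkowski's inequality with $G_t\le\|\xi_t\|+\|\nabla_t\|$ give, respectively,
\begin{equation}\label{eq:three}
\E Y\le K,\qquad \E N\le m+T\sigma^2,\qquad \sqrt{S_T}\le Z+\sqrt N.
\end{equation}
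On every sample path, therefore,
\[
Z^3=Y^{3/2}\sqrt{S_T}\le\lambda^2Z+\mu^3,\qquad\text{where }\lambda=Y^{3/4}\text{ and }\mu=Y^{1/2}N^{1/6}.
\]
This forces $Z\le\lambda+\mu$, since otherwise $Z^3>(\lambda^2+\mu^2)Z\ge\lambda^2Z+\mu^3$. The sum $\lambda+\mu$ is a concave, nondecreasing function of $(Y,N)$. By Jensen's inequality,
\[
\E\|\nabla J(\theta_\zeta)\|\le\frac{\E Z}{\sqrt T}\le\frac{K^{3/4}+K^{1/2}(m+T\sigma^2)^{1/6}}{\sqrt T}\le F_T(K).
\]
Finally, $c\ge104B^2$ gives $6K\le\Omega$ term by term, which proves the second inequality of the theorem.
\end{proof}

This completes the proof of the main theorem. The remaining subsections treat the companion results.

\subsection{Convergence Analysis of HA-MBPG Algorithm}\label{app:2}
Differentiating $\nabla J(\theta)=\int g(\tau|\theta)p(\tau|\theta)\,d\tau$ shows that $\hat\nabla^2(\theta,\tau)$ has mean $\nabla^2J(\theta)$. Its norm is at most $HM_gG+\hat L\le\sqrt2L$. Averaging over the segment gives $\E_t\Delta_{t+1}=\nabla_{t+1}-\nabla_t$, and the weight makes $\hat g_{t+1}$ unbiased. So Lemma~\ref{lem:one} applies with $\ell=\sqrt2L$.

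The weight in $\hat g_{t+1}$ can be large only when $e_t$ is large. In that case a first moment suffices, so we truncate:
\[
\psi_t=\min\{\|e_t\|^2,\,8G\|e_t\|\},\qquad x_t=\min\{G,\,\|\nabla_t\|+\tfrac12\|u_t\|\}\ge\|\nabla_t\|.
\]

\begin{lemma}\label{lem:ha}
In the setting of Theorem~\ref{th:2},
\begin{equation}\label{eq:ha}
\tfrac23x_t^2\le\frac{2(J_{t+1}-J_t)}{\eta_t}+\frac{q_t\psi_t-\E_t\psi_{t+1}}{\beta_{t+1}}+4\beta_{t+1}\E_tG_{t+1}^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $\beta=\beta_{t+1}$, and let $w$ be the weight in $\hat g_{t+1}$.

Suppose first that $\|e_t\|\le8G$. Then $\|u_t\|\le9G$, so
\[
\ln w\le HM_g\eta_t\|u_t\|\le9L\eta_t\le\tfrac9{26}<\tfrac12\ln2.
\]
Thus $\V_t[\hat g_{t+1}]\le2\E_tG_{t+1}^2$. Moreover, $\psi_t=\|e_t\|^2$, $\psi_{t+1}\le\|e_{t+1}\|^2$, and $\frac23x_t^2\le\|\nabla_t\|^2+\frac12\|u_t\|^2$ by Cauchy--Schwarz. So \eqref{eq:ha} follows from \eqref{eq:one}.

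Suppose now that $\|e_t\|>8G$, so that $\|u_t\|\le\frac98\|e_t\|$. We have
\[
e_{t+1}=(1-\beta)\big(e_t+\Delta_{t+1}-\E_t\Delta_{t+1}\big)+\beta(\hat g_{t+1}-\nabla_{t+1})
\]
and $\E_t\|\hat g_{t+1}\|\le G\,\E_tw=G$. By Jensen's inequality and Lemma~\ref{lem:step},
\[
\E_t\|e_{t+1}\|\le(1-\beta)\sqrt{\|e_t\|^2+\tfrac\beta{26}\|u_t\|^2}+2\beta G
\le\big(1-\beta+\tfrac\beta8+\tfrac\beta4\big)\|e_t\|\le\big(q_t-\tfrac\beta2\big)\|e_t\|.
\]
Since $\psi_t=8G\|e_t\|$ and $\psi_{t+1}\le8G\|e_{t+1}\|$, the second term on the right of \eqref{eq:ha} is at least $4G\|e_t\|$. Since $J$ is $G$-Lipschitz, the first is at least $-2G\|u_t\|\ge-3G\|e_t\|$. Their sum is at least $G\|e_t\|\ge x_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Sum \eqref{eq:ha} as in Step 1, using $\E\psi_1\le\sigma^2$ and \eqref{eq:log}. This gives $\frac23\E\sum_{t=1}^T\eta_tx_t^2\le2kK$. Now put $\bar\theta_1=\theta_1$ and
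\[
\xi_t=g(\tau_t|\bar\theta_t)-\nabla J(\bar\theta_t),\qquad Z=\Big(2\sum_{t=1}^Tx_t^2\Big)^{1/2},
\]
and define $Y$ and $N$ from these as in Step 2. Then $\E Y\le6K$ and $\E N\le m+T\sigma^2$.

Both $g(\tau|\cdot)$ and $\nabla J$ are $\ell$-Lipschitz, and $\bar\theta_{t+1}$ lies on $[\theta_t,\theta_{t+1}]$. Hence
\[
G_{t+1}\le\|\xi_{t+1}\|+\|\nabla_t\|+\ell\eta_t\|u_t\|.
\]
Since $\ell\eta_t\le\frac14$ and $G_{t+1}\le G$, we get $G_{t+1}\le\|\xi_{t+1}\|+x_t$. Also $G_1\le\|\xi_1\|+x_1$, so Minkowski's inequality gives $\sqrt{S_T}\le Z+\sqrt N$.

Thus \eqref{eq:three} holds with $6K$ in place of $K$, and $Z^2\ge\sum_{t=1}^T\|\nabla_t\|^2$. The rest of Step 2 yields the bound $F_T(6K)$. Finally, $c\ge52L^2$ gives $6K\le\Lambda$ term by term.
\end{proof}

\subsection{Convergence Analysis of IS-MBPG* Algorithm}\label{app:3}
\begin{proof}[Proof of Theorem~\ref{th:3}]
By Lemma~\ref{lem:is}, inequality \eqref{eq:sum} holds here too. We have $\V_t[\hat g_{t+1}]\le\sigma^2$, $\sum_{t=1}^T1/S_t\le\ln(T+1)$ and $c\ge104B^2$, so its right side is at most $k\Gamma/8$. Since $\eta_t\ge k/(m+T)^{1/3}$,
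\[
\E\|\nabla J(\theta_\zeta)\|\le\Big(\frac1T\,\E\sum_{t=1}^T\|\nabla_t\|^2\Big)^{1/2}\le\sqrt{\Gamma/8}\;\frac{(m+T)^{1/6}}{\sqrt T}\le\sqrt{\Gamma/8}\,\Big(\frac{m^{1/6}}{\sqrt T}+\frac1{T^{1/3}}\Big).\qedhere
\]
\end{proof}

\subsection{Sample Complexity without the Logarithm}\label{app:4}
\begin{theorem}
In the setting of any of Theorems~\ref{th:1}--\ref{th:3}, $\E\|\nabla J(\theta_\zeta)\|^2=O(T^{-2/3})$. Hence $O(\epsilon^{-3})$ trajectories suffice for $\E\|\nabla J(\theta_\zeta)\|\le\epsilon$.
\end{theorem}
\begin{proof}
Take expectations in \eqref{eq:one}, or in \eqref{eq:ha} for HA-MBPG, and sum without the factor $\eta_t$. The left side is at least $\frac23T\,\E\|\nabla J(\theta_\zeta)\|^2$. We bound the three sums on the right.

Since $0\le J^*-J_t\le2R/(1-\gamma)$ and $1/\eta_t$ is nondecreasing, summation by parts bounds the first by $\frac{4R}{(1-\gamma)k}\E S_T^{1/3}$. The second telescopes to at most $\sigma^2/(c\eta_0^2)$, because $q_t/\eta_t^2\le1/\eta_{t-1}^2$. The third is at most $\max\{4,2\sigma^2\}$ times the expectation of
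\[
\sum_{t=1}^T\beta_{t+1}(S_{t+1}-S_t)\le2ck^2\int_0^{S_{T+1}}y^{-2/3}\,dy=6ck^2S_{T+1}^{1/3},
\]
where we used $S_{t+1}\le2S_t$. As $S_{T+1}\le m+(T+1)\max\{G^2,1\}$, the right side is $O(T^{1/3})$.
\end{proof}

\end{document}
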